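# Linear Estimators Match Adaptive Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Valiant and Valiant showed that, for entropy and related properties, no use of a sample is much better than a fixed linear combination of its summary statistics. We show that this phenomenon persists when the algorithm gathers its own data.

Consider any quantity that is a sum over $n$ items, and any algorithm that uses everything it has seen to decide which item to probe next, and how. We prove that the algorithm can be replaced by a *linear estimator*, which examines each item in isolation and adds up the results. The replacement has at most twice the expected cost and four times the root mean squared error. This holds for every finite probe model, every summand, every $n$ and every accuracy. A similar theorem holds for algorithms that fail with small constant probability.

For large populations, and for every additive parameter of bounded-degree graphs, the loss in accuracy can be reduced to a factor 1.01. In these settings we also characterize the query complexity by the cost of distinguishing two known inputs. It follows that the usual factors $1/\epsilon^2$ for accuracy and $\log(1/\delta)$ for confidence are always necessary.

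We give two explicit applications. We determine the randomized query complexity of approximately counting the ones among $n$ instances of any partial Boolean function. We also show that estimating the average distance from uniformity of a population of coins takes $\Theta(\epsilon^{-2}\log(1/\epsilon))$ flips.

## 1 Introduction

An algorithm that gathers its own data has many ways to be clever. Asked for the number of components of a huge graph, or the average bias of a collection of coins, it can run a pilot study and concentrate on whatever looks most variable. It can put a difficult case aside and return to it if the budget allows. It can learn from some items how best to examine the others, and it can finish with an arbitrary computation on all it has seen.

The simplest approach uses none of this. It examines each item by a rule fixed in advance, gives the item a score, and adds the scores.

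Valiant and Valiant [22] studied this approach for samples from a discrete distribution. There the items are the domain elements, and an element's score depends on how often it was seen. They proved that such linear estimators are nearly optimal for symmetric additive properties that satisfy a continuity condition. Their motivating question was how much algorithmic machinery estimation really needs.

In their model the data are given, and only the final computation can be sophisticated. In sublinear-time algorithms, sequential experiments and query complexity, most of the ingenuity goes into choosing the data. Their question therefore has a second half:

*When the goal is a sum, how much can be gained by letting what is learned about one term guide the work on another?*

Our main result is that the gain is at most an absolute constant factor. We assume no continuity or symmetry, and the constants do not depend on the probes or on the range of the summands. The result covers budgets so small that almost no item is touched, and budgets so large that the sum is found exactly. The examination of a single item may still need to be adaptive. But the items can be processed in parallel with no communication, or one after another with only a running total kept between them.

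Additivity is essential. For a quadratic function of a population, coordination can reduce the cost by an unbounded factor (Example 10).

### 1.1 Techniques

There is a standard way to turn an algorithm for $n$ items into a procedure for one: plant the real item among $n-1$ simulated ones. This divides the cost by $n$. However, the estimate obtained for the planted item carries the full error $\epsilon$ of the algorithm. To add up $n$ such estimates, we need each to have standard deviation about $\epsilon/\sqrt n$ and bias about $\epsilon/n$.

For independent observations, Hájek's projection [12] splits the variance of a statistic among them. Adaptivity destroys this independence, since the questions put to one item depend on the answers from all the others. We instead follow the *Doob martingale* of the algorithm's output, and credit each increment to the item whose probe caused it. These shares are orthogonal, which controls the variance.

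The key identity is that the shares, when computed in $n$ separate simulations, respond to a perturbation of the input distribution exactly as the original algorithm does, to first order. Along any segment of input distributions, the mean value theorem provides a point where the algorithm's bias has small derivative. Simulating at that point controls the bias between the two ends of the segment. Duality, used as in [22] to search over estimators, then gives one estimator for all inputs.

An algorithm that is allowed to fail needs a different argument, because one failure can spoil all $n$ items at once. We repeat each simulation until its transcript is good. We then show that the remaining bias is small enough to be cancelled using information that the algorithm itself collects.

### 1.2 Explicit Estimators and Bounds on Query Complexity

For large populations, the duality also gives a formula. Take two populations whose values differ by at least $2\epsilon$, and find the cheapest rate at which a one-item procedure gathers evidence for one against the other. The hardest such pair determines the complexity of estimation at every confidence level. For an additive graph parameter, this turns any lower bound at constant accuracy into one that is larger by a factor $\Omega(\epsilon^{-2}\log(1/\delta))$.

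We work out two problems completely. The first is approximate counting composed with an arbitrary Boolean function. The answer interpolates between the strong direct sum theorems [3, 4] and the composition theorem of Ben-David and Blais [1].

The second is an adaptive counterpart of the distance to uniformity problem in [22]. For this problem, the usual multilevel Monte Carlo analysis gives cost $O(\epsilon^{-2}\log^2(1/\epsilon))$. We remove one logarithm and prove that the other is necessary.

### 1.3 Further Directions

We lose constant factors where [22] loses only $1+o(1)$ in the sample size, so our theorems do not subsume theirs. We do not know the best constants. Our general estimators come from a minimax argument, and we make no claim about the time needed to construct them. For finite populations, we do not determine the correct dependence on a very small failure probability.

## 2 Related Work

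The optimality of linear methods for linear functionals is an old theme. In optimal recovery it goes back to Smolyak and Bakhvalov, whose results concern deterministic algorithms with linear measurements; see [17].

### 2.1 Estimation from Given Data

Donoho and Liu [7] showed that two-point lower bounds determine the minimax rate for linear functionals over convex classes. Juditsky and Nemirovski [14] obtained nearly optimal affine estimators by convex duality.

The closest statistical work is that of Polyanskiy and Wu [19]. They prove that averages of scores are optimal up to a universal constant for independent, identically distributed observations. Under further assumptions they also treat a fixed finite population. The modulus in their characterization is always at least of order $n^{-1/2}$ times the range of the functional, so it does not describe finer accuracies.

In all of these works, as in [22], the way each item is observed is prescribed. Our contribution concerns algorithms that choose their observations.

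### 2.2 Adaptive Algorithms

Lee and P. Valiant [15] determined the adaptive complexity of estimating the fraction of positively biased coins in a population with a gap in biases. Their lower bound reduces arbitrary algorithms to single-coin procedures. Ben-David and Blais [1, 2] used the ratio of query cost to squared Hellinger distance, together with a minimax theorem, to prove composition theorems for Boolean functions. Our Definition 8 is a ratio of this kind, and the lower bound in Theorem 3 follows these works.

Planting one instance among simulated ones is standard in direct sum and direct product theorems [8, 13]. So is the conditional independence in Lemma 14. The case of exact counting in Theorem 4 follows from the strong XOR lemma of [4], and the lower bound for $\Delta\ge\sqrt n$ follows from [1].

In the bounded-degree graph model [10], many estimators average local computations from random vertices [5, 6, 16, 18]. Any algorithm can be simulated by exploring entire balls around random vertices [11], but this can increase the number of queries exponentially. For additive parameters, our reduction to independent explorations costs a constant factor.

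Our explicit estimators use multilevel telescoping [9] and randomized debiasing [20]. Populations of coins with a fixed number of flips per coin are studied in [21].

## 3 Definitions and Examples

**Definition 1.** A *probe model* has $n$ items. Item $i$ has an unknown *type* $\theta_i$ and a random *record* $X_i$, whose law is a known function of $i$ and $\theta_i$. The records are independent given the types.

A *probe* evaluates a specified function of one record, at a specified nonnegative cost. A probe may become available only after other probes of the same item have returned specified answers. The sets of types, records and probes are finite.

An *algorithm* makes probes adaptively, using random coins, and outputs an estimate $A$ of
$$F=\sum_{i=1}^n f_i(\theta_i),$$
where the $f_i$ are arbitrary known real functions.

Repeating a probe reveals nothing, so we may assume that the number of steps is bounded. By Carathéodory's theorem we may also assume that the coins have finitely many outcomes.

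**Definition 2.** A *procedure* for item $i$ is a randomized algorithm that probes only that item, possibly not at all, and outputs a score $Z_i$. A *design* consists of one procedure for each item, run with independent coins. A *linear estimator* runs a design and outputs $z_0+\sum_i Z_i$, for a constant $z_0$.

**Example 3 (Samples).** Let $\theta_i$ be the probability of domain element $i$, taken from a finite grid. Let $X_i$ be its Poisson count, capped at a large value and revealed by one free probe. If all items use the same deterministic score, we recover the linear estimators of [22]. Vector-valued types describe pairs or tuples of distributions.

**Example 4 (Queries).** Let $X_i=\theta_i$ be a string, and let each probe read one symbol at unit cost. This is the randomized query complexity of a sum.

**Example 5 (Experiments).** Let $X_i$ list the outcomes of repeated trials of several experiments on subject $i$. A probe pays for one more trial of one experiment.

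We allow promises about the input, provided that they are convex.

**Definition 6.** A *prior* is a tuple $\mu=(\mu_1,\dots,\mu_n)$, under which the types $\theta_i\sim\mu_i$ are independent. Priors are added and scaled coordinate by coordinate. A *promise* is a nonempty closed convex set $\mathcal K$ of priors.

The main case is the set of all priors. A bound on expected cost, mean squared error or failure probability then holds throughout $\mathcal K$ exactly when it holds for every fixed input. Other choices of $\mathcal K$ impose constraints in expectation, for instance on total mass or sparsity. Error is always measured against the realized value of $F$.

### 3.1 Large Populations

**Definition 7.** A *population problem* consists of a convex class $\Pi$ of distributions on records and an affine function $F:\Pi\to\mathbb R$. An algorithm may draw any number of independent items from an unknown $\pi\in\Pi$ and probe them in any order. It must estimate $F(\pi)$. Each draw and each probe costs 1.

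The record space may be infinite, but at each point an item has finitely many available probes, each with finitely many answers. A linear estimator adds a constant to the scores of a fixed number of independent trials, each of which examines at most one item.

**Definition 8.** Let $\pi_0,\pi_1\in\Pi$ have midpoint $\bar\pi$. Let $\sigma$ be a finite decision tree that draws and probes one item, and let $P_0,P_1,\bar P$ be the distributions of its leaf under these three populations. Put
$$S=\frac{P_1-P_0}{P_1+P_0},\qquad I(\sigma)=\mathbb E_{\bar P}\,S^2,\qquad D(\pi_0,\pi_1)=\inf_\sigma\frac{\mathbb E_{\bar\pi}\,\mathrm{cost}(\sigma)}{I(\sigma)}.$$
The *distinguishing cost* $D(\epsilon)$ is the supremum of $D(\pi_0,\pi_1)$ over pairs with $F(\pi_1)-F(\pi_0)\ge2\epsilon$. It is 0 if there is no such pair, and at least 1 otherwise.

For $0<t\le1$, replacing each $\pi_b$ by $\bar\pi+t(\pi_b-\bar\pi)$ multiplies both $S$ and the gap in $F$ by $t$. We call this *shrinking the pair by $t$*. It shows that
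$$D(K\epsilon)\le D(\epsilon)/K^2\qquad(K\ge1).\tag{1}$$

**Example 9 (Graphs).** A graph parameter $\phi$ is *additive* if $\phi(G\sqcup H)=\phi(G)+\phi(H)$. Examples include the number of components, the matching and independence numbers, the maximum cut, log-partition functions, and the trace of any function of the adjacency matrix.

Let the record be the component $C$ of a uniformly random vertex, rooted at that vertex. A probe follows an edge out of a vertex already reached. It reports whether the edge is absent, leads to a new vertex, or leads to a particular known vertex. Then $\phi(G)/|V(G)|=\mathbb E[\phi(C)/|C|]$ is affine in the law of the record.

**Example 10 (Additivity is needed).** Let each record be either an address $a\in[M]$ or a table $x\in\{0,1\}^M$ whose entries are probed one at a time. Consider the quadratic function
$$F(\pi)=\sum_a\pi(\text{address }a)\,\pi(\text{tables with }x_a=1).$$
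Drawing items in pairs estimates $F$ to constant accuracy at constant cost.

Now let $\pi$ put half its mass on one random address $a$ and half on one random table $x$, so that $F=x_a/4$. Procedures that examine tables in isolation know nothing about $a$. They need total cost $\Omega(M)$, however their results are combined.

## 4 Summary of Results

Our main theorem divides one unit of slack among cost, variance and bias. Throughout, $Q$ and $\epsilon$ are positive, and unsubscripted asymptotic notation hides only absolute constants.

**Theorem 1.** *Consider any probe model and promise $\mathcal K$. Suppose that an algorithm has expected cost at most $Q$ and $\mathbb E(A-F)^2\le\epsilon^2$ under every prior in $\mathcal K$. Let $\alpha,\beta,\gamma>0$ satisfy $\alpha+\beta+\gamma<1$. Then there is a linear estimator that, under every prior in $\mathcal K$, has expected cost at most $Q/\alpha$, and whose error has variance at most $\epsilon^2/\beta$ and mean at most $\epsilon/\gamma$ in absolute value.*

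The choice $(\alpha,\beta,\gamma)=(\frac12,\frac17,\frac13)$ gives cost $2Q$ and root mean squared error $4\epsilon$. One can also have cost $(1+\eta)Q$ and error $O(\epsilon/\eta)$, for any $\eta\in(0,1)$.

The next theorem assumes nothing about the size of the error when the algorithm fails.

**Theorem 2.** *Suppose that, under every prior in $\mathcal K$, an algorithm has expected cost at most $Q$ and $\Pr[|A-F|>\epsilon]\le\delta$, where $\delta>0$. Then there is a linear estimator that, under every prior in $\mathcal K$, has expected cost at most $300Q$ and error at most $\epsilon/\delta$, except with probability $O(\delta^{1/5})$.*

The terms of the sum may also overlap.

**Corollary 11.** *Let $F=\sum_e f_e((\theta_i)_{i\in e})$, where each set $e$ has at most $r$ items and each item lies in at most $d$ sets. Suppose that an algorithm has expected cost at most $Q$ and root mean squared error at most $\epsilon$ on every input. Then cost $O_{d,r}(Q)$ and error $O_{d,r}(\epsilon)$ are achieved by adding the outputs of procedures that do not communicate, each confined to one set $e$.*

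For large populations we obtain almost the same accuracy, together with a characterization of the cost.

**Theorem 3.** *Consider any population problem, and let $0<\eta\le1$ and $0<\delta\le0.49$.*

*(a) Every algorithm with accuracy $\epsilon$ and failure probability $\delta$ has worst-case expected cost*
$$\Omega\big(\eta^2\,D((1+\eta)\epsilon)\log(1/\delta)\big).$$

*(b) If $D(\epsilon)<\infty$, there is a linear estimator that, with probability at least $1-\delta$, has error at most $(1+\eta)\epsilon$ and cost*
$$O\big(\eta^{-4}D(\epsilon)\log(1/\delta)\big).$$

**Corollary 12.** *Let $\phi$ be an additive graph parameter, and let $\mathcal G$ be a class of graphs of degree at most $d$ that is closed under disjoint union. Suppose that $q$ neighbor queries suffice to estimate $\phi(G)/|V(G)|$ to within $\epsilon$, with failure probability $\delta\le0.49$, for all $G\in\mathcal G$ of all sizes.*

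*Then for every $K\ge1.01$ and $\delta'\le0.49$, a linear estimator based on independent explorations from random vertices achieves accuracy $K\epsilon$ and failure probability $\delta'$ with*
$$O\!\left(\frac{q}{K^2}\cdot\frac{\log(1/\delta')}{\log(1/\delta)}\right)$$
*queries. The constant does not depend on $\phi$, $\mathcal G$ or $d$.*

We turn to the explicit results. For a nonconstant partial Boolean function $g$, let $\overline R_\rho(g)$ be the least worst-case expected number of queries needed to compute $g$ with error probability $\rho$.

**Theorem 4.** *There is an absolute constant $c>0$ such that, for $1/3\le\Delta\le cn$, the query complexity of estimating $g(x_1)+\dots+g(x_n)$ to within $\Delta$ with probability $2/3$ is*
$$\Theta\big(n\,\overline R_{\Delta^2/(3n)}(g)\big)\ \text{ if }\Delta\le\sqrt n,\qquad\Theta\big((n/\Delta)^2\,\overline R_{1/3}(g)\big)\ \text{ if }\Delta\ge\sqrt n.$$

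A coin with outcomes $\pm1$ and mean $\theta$ has $L_1$ distance $|\theta|$ from a fair coin.

**Theorem 5.** *Let coins be drawn from an arbitrary unknown population and flipped adaptively. For sufficiently small $\epsilon$ and any $\delta\le1/3$, estimating $\mathbb E|\theta|$ to within $\epsilon$ with failure probability $\delta$ takes*
$$\Theta\big(\epsilon^{-2}\log(1/\epsilon)\log(1/\delta)\big)$$
*flips.*

Section 5 proves Theorem 1 and Corollary 11. The remaining proofs are in the appendices.

## 5 From Algorithms to Estimators

We first use duality to reduce the problem to four known priors. We then build a design for those priors out of the given algorithm.

### 5.1 Four Priors Suffice

For a design $\sigma$ and a prior $\mu$, let $C(\sigma,\mu)$ be the total expected cost, and put
$$V(\sigma,\mu)=\sum_i\mathbb E(Z_i-f_i)^2,\qquad B(\sigma,\mu)=\sum_i\mathbb E(Z_i-f_i),$$
where $f_i$ abbreviates $f_i(\theta_i)$. All three quantities are affine in $\mu$. They are also affine in $\sigma$, if designs are mixed by letting each item choose its procedure independently.

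The constant $z_0$ can center the bias, so it is enough to control differences of values of $B$.

**Lemma 13.** *Let $\Sigma$ and $\mathcal K$ be convex sets, and let $C,V,B:\Sigma\times\mathcal K\to\mathbb R$ be affine in each argument. Assume either that $\mathcal K$ is a compact subset of a Euclidean space, or that $\Sigma$ is compact and the three functions are continuous in $\sigma$. Let $c_0,v_0,b_0>0$. Suppose that for every $\mu^c,\mu^v,\mu^+,\mu^-\in\mathcal K$ some $\sigma$ satisfies*
$$C(\sigma,\mu^c)\le c_0,\qquad V(\sigma,\mu^v)\le v_0,\qquad B(\sigma,\mu^+)-B(\sigma,\mu^-)\le b_0.\tag{2}$$
*Then, after the right-hand sides are multiplied by any factor greater than 1, a single $\sigma$ satisfies (2) for all quadruples.*

*Proof.* Let $\mathcal H$ be the convex hull of the functions
$$C(\cdot,\mu)/c_0,\qquad V(\cdot,\mu)/v_0,\qquad\big(B(\cdot,\mu)-B(\cdot,\mu')\big)/b_0\qquad(\mu,\mu'\in\mathcal K).$$
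Each of these three families is convex. Every $H\in\mathcal H$ is therefore a mixture of one function from each family, and the hypothesis gives $\inf_\sigma H(\sigma)\le1$.

Either $\Sigma$ is compact, or $\mathcal H$ is a compact subset of a finite-dimensional space. In both cases the minimax theorem for a bi-affine function with one compact side gives $\inf_\sigma\sup_H H(\sigma)\le1$. ∎

### 5.2 Planting an Item

Fix an algorithm and a prior $\mu$. Let $T_t$ consist of the algorithm's coins and its first $t$ probes and answers. Let $T$ be the final transcript. The *history* of an item is the list of probes and answers that concern it.

**Lemma 14.** *Given $T_t$, the pairs $(\theta_i,X_i)$ are independent, and the conditional law of the $i$th pair depends only on the history of item $i$. The same holds given $T$.*

*Proof.* Fix the coins. A given transcript occurs exactly when every record is consistent with its own history. This is a product event, and the pairs are initially independent. ∎

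**Construction 15 (Planted run).** To examine item $i$, draw types and records for all the other items from $\mu$. Run the algorithm, passing its probes of item $i$ to the real item and answering the rest from the simulated records.

If the real type has law $\mu_i$, a planted run has the same distribution as an ordinary run under $\mu$. The expected costs of the $n$ planted runs thus add up to the expected cost of the algorithm.

A planted run sees its whole transcript, so its score may be any function of $T$. We give the score 0 to transcripts that are impossible under $\mu$.

### 5.3 Splitting the Martingale

*Proof of Theorem 1.* Scale $\alpha,\beta,\gamma$ up so that their sum is 1. This provides the slack needed in Lemma 13. It then suffices to establish (2) with
$$(c_0,v_0,b_0)=(Q/\alpha,\ \epsilon^2/\beta,\ 2\epsilon/\gamma).$$

**Choosing the prior.** Given four priors, consider the segment
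$$\mu^s=\alpha\mu^c+\beta\mu^v+\gamma\big(s\mu^++(1-s)\mu^-\big),\qquad0\le s\le1,$$
which lies in $\mathcal K$. The function $p(s)=\mathbb E_{\mu^s}(A-F)$ is a polynomial with $|p(s)|\le\epsilon$ on $[0,1]$. Hence $p'(s)\le2\epsilon$ for some $s\in(0,1)$.

Fix this $s$, put $\mu=\mu^s$, and take all expectations under $\mu$. On the support of $\mu_i$, which contains the supports of $\mu_i^+$ and $\mu_i^-$, define
$$h_i=\frac{\gamma\,(\mu_i^+(\theta_i)-\mu_i^-(\theta_i))}{\mu_i(\theta_i)}.$$
Then $\mathbb Eh_i=0$. Differentiating the product measure gives
$$\sum_i\mathbb E[(A-F)h_i]=p'(s)\le2\epsilon.\tag{3}$$

**The scores.** Put
$$m_i=\mathbb E[f_i\mid T],\qquad N=A-\sum_i m_i,\qquad N_t=\mathbb E[N\mid T_t].$$
Let $i_t$ be the item probed at step $t$; it is determined by $T_{t-1}$. Define
$$N^{(i)}=\sum_{t:\,i_t=i}(N_t-N_{t-1}),\qquad Z_i=m_i+N^{(i)}.$$
The design $\sigma$ performs a separate planted run for each item $i$ and outputs $Z_i$.

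Each summand of $C$, $V$ and $B$ involves only one item. We may therefore evaluate all the summands on a single ordinary run of the algorithm.

**Cost.** Since $\mu\ge\alpha\mu^c$ and costs are nonnegative,
$$\alpha\,C(\sigma,\mu^c)\le C(\sigma,\mu)\le Q.$$

**Variance.** The variable $N^{(i)}$ is a function of $T$, so
$$\mathbb E(Z_i-f_i)^2=\mathbb E\operatorname{Var}(f_i\mid T)+\mathbb E(N^{(i)})^2.$$
By Lemma 14, the first terms add up to $\mathbb E\operatorname{Var}(F\mid T)$. By orthogonality of martingale increments, the second terms add up to $\mathbb E(N-N_0)^2\le\mathbb EN^2$. Therefore
$$\beta\,V(\sigma,\mu^v)\le V(\sigma,\mu)\le\mathbb E\operatorname{Var}(F\mid T)+\mathbb EN^2=\mathbb E(A-F)^2\le\epsilon^2.$$

**Bias.** The martingale $S_{i,t}=\mathbb E[h_i\mid T_t]$ starts at 0. By Lemma 14 it moves only when item $i$ is probed. Hence
$$\mathbb E[Nh_i]=\sum_t\mathbb E\big[(N_t-N_{t-1})(S_{i,t}-S_{i,t-1})\big]=\mathbb E[N^{(i)}h_i].$$
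Lemma 14 also gives $\mathbb E[(m_j-f_j)h_i]=0$ for $j\ne i$. Since $A-F=N+\sum_j(m_j-f_j)$, we obtain
$$\mathbb E[(A-F)h_i]=\mathbb E[(Z_i-f_i)h_i].$$
By the definition of $h_i$, the right-hand sides add up to $\gamma\big(B(\sigma,\mu^+)-B(\sigma,\mu^-)\big)$. By (3), this is at most $2\epsilon$.

**The estimator.** Lemma 13 now gives one design that works throughout $\mathcal K$, with the original values of $\alpha,\beta,\gamma$. Let $-z_0$ be the midpoint of the range of $B(\sigma,\cdot)$. The error $z_0+\sum_i(Z_i-f_i)$ has mean at most $\epsilon/\gamma$ in absolute value. Its terms are independent, so its variance is at most $V(\sigma,\mu)\le\epsilon^2/\beta$. ∎

When the items are alike and $\mathcal K$ is symmetric, the estimator can be put in the form used in [22]. First let each item use the procedure of a uniformly random index. Then replace its score by the conditional expectation of that score given its history. This expectation does not depend on the type, and the replacement preserves the bias and does not increase $V$. The result is a constant plus the dot product of a fixed vector with a *fingerprint*, which counts the items having each possible history.

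### 5.4 Overlapping Terms

*Proof of Corollary 11.* Fix a default type for every item. For a set $U$ of items, let $F_U$ be the value of $F$ when all items outside $U$ are set to their defaults, minus its value when all items are.

Möbius inversion writes $F$ as a constant plus $\sum_U c_UF_U$. Here $U$ ranges over the nonempty subsets of the sets $e$, and the $c_U$ are integers of magnitude at most $d2^r$. By greedy coloring, divide these subsets into $O_{d,r}(1)$ classes, so that within a class the coefficients agree and no set $e$ meets two members.

Fix a class, and simulate default items everywhere outside its members. The given algorithm then estimates a constant plus the sum of $F_U$ over the class. Apply Theorem 1 with the members of the class as the items. Finally, combine the resulting estimators with the coefficients $c_U$ and use the triangle inequality in $L_2$. ∎

## A Proof of Theorem 2

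Rescale $F$ so that $\epsilon=\delta$, and put $\zeta=\delta^{1/5}$. We may assume that $\zeta$ is below a small absolute constant, since otherwise the theorem is vacuous.

Let $\psi(x)$ be $x$ clipped to $[-1,1]$. In this appendix we use the clipped quantities
$$V(\sigma,\mu)=\sum_i\mathbb E\,\psi(Z_i-f_i)^2,\qquad B(\sigma,\mu)=\sum_i\mathbb E\,\psi(Z_i-f_i).$$

**Proposition 16.** *There is a design $\sigma$ such that, for all $\mu,\mu'\in\mathcal K$,*
$$C(\sigma,\mu)\le300Q,\qquad V(\sigma,\mu)=O(\zeta),\qquad|B(\sigma,\mu)-B(\sigma,\mu')|=O(\zeta).$$

This implies the theorem. The probability that any error $Z_i-f_i$ is clipped is at most $V$. By Chebyshev's inequality, the sum of the clipped errors is within $1/2$ of $B$ except with probability $4V$. After centering $B$, the total error is therefore at most $1=\epsilon/\delta$, except with probability $O(\zeta)$.

We need the classical fact that a sum of independent variables can be concentrated only if its terms are.

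**Lemma 17.** *Let $U_i$ be independent with medians $m_i$, and suppose that $\xi=\mathbb E\,\psi(\sum_iU_i-a)^2\le1/192$ for some constant $a$. Then $\sum_i\mathbb E\,\psi(U_i-m_i)^2\le384\xi$.*

*Proof.* Let $W_i$ be the difference of two independent copies of $U_i$. Then $\mathbb E\psi(\sum W_i)^2\le4\xi$.

Given the values $|W_i|$, the signs are independent and uniform. The Paley–Zygmund inequality gives $(\sum W_i)^2\ge\frac12\sum W_i^2$ with conditional probability at least $1/12$. Hence
$$96\xi\ \ge\ \mathbb E\min\Big(1,\sum_iW_i^2\Big)\ \ge\ 1-\prod_i\big(1-\mathbb E\psi(W_i)^2\big)\ \ge\ 1-e^{-\sum_i\mathbb E\psi(W_i)^2}.$$
Thus $\sum_i\mathbb E\psi(W_i)^2\le192\xi$. Finally, $\Pr[|U_i-m_i|>t]\le2\Pr[|W_i|>t]$ for every $t\ge0$. ∎

*Proof of Proposition 16.* Given four priors, let $\mu$ be their average, and put $h_i=(\mu_i^+-\mu_i^-)/(4\mu_i)$. Then $|h_i|\le1$ and $\mathbb Eh_i=0$. By Lemma 13, it suffices to find a design that satisfies, under $\mu$,
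$$C\le67Q,\qquad V=O(\zeta),\qquad\Big|\sum_i\mathbb E[\psi(Z_i-f_i)h_i]\Big|=O(\zeta).\tag{4}$$

**Step 1: good transcripts.** For a run of the algorithm under $\mu$, put
$$S_i=\mathbb E[h_i\mid T],\qquad J=\sum_i\mathbb ES_i^2,\qquad s=\frac{\zeta}{1+\sqrt J}.$$
The prior $\mu'$ given by $\mu_i'=(1+sh_i)\mu_i$ lies in $\mathcal K$. By Lemma 14, the likelihood ratio of the transcript under $\mu'$ against $\mu$ is $\prod_i(1+sS_i)$. Since $\mathbb ES_i=0$, the relative entropy of the law under $\mu$ from the law under $\mu'$ is
$$-\sum_i\mathbb E\log(1+sS_i)\le s^2J\le\zeta^2.$$
By Pinsker's inequality, the two laws are within $\zeta$ in total variation.

Call $T$ *good* if $s^2\sum_iS_i^2\le1$ and the conditional probability of $|A-F|>\delta$ given $T$ is at most $\zeta^4$ under both priors. Let $G$ be this event. Markov's inequality gives
$$q:=\Pr_\mu[G]\ge1-\zeta^2-\zeta-2\zeta\ge1-4\zeta.$$

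**Step 2: what a good transcript implies.** Fix a good $T$. Let $m_i$ be a conditional median of $f_i$ under $\mu$, and put $x_i=m_i-f_i$. Lemmas 14 and 17 give
$$\sum_i\mathbb E[\psi(x_i)^2\mid T]=O(\zeta^4).\tag{5}$$
The posterior of $\theta_i$ under $\mu'$ has density $(1+sh_i)/(1+sS_i)\le3$ relative to its posterior under $\mu$. So (5) also holds under $\mu'$.

Let $a_i$ and $a_i'$ be the conditional means of $\psi(x_i)$ under the two priors. Under the first posterior, three events hold together with positive probability:

- no $x_i$ is clipped;
- $\sum_i\psi(x_i)$ is within $O(\zeta^2)$ of its mean;
- $|A-F|\le\delta$.

It follows that $\sum a_i=\sum m_i-A+O(\zeta^2)$. The same argument applies to $\sum a_i'$, so $\sum(a_i'-a_i)=O(\zeta^2)$.

Put $b_i=\mathbb E[\psi(x_i)h_i\mid T]$. Then $a_i'=(a_i+sb_i)/(1+sS_i)$, which rearranges to
$$sb_i=a_i'-a_i+sS_ia_i'.$$
Sum over $i$. By Cauchy–Schwarz and (5) under $\mu'$, the last terms contribute $O(\zeta^2)$. Thus, on $G$,
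$$\Big|\sum_i\mathbb E[\psi(x_i)h_i\mid T]\Big|=O(\zeta^2/s)=O\big(\zeta(1+\sqrt J)\big).\tag{6}$$

**Step 3: repeating until the transcript is good.** For item $i$, perform planted runs, with fresh coins and fresh simulated items, until one has a good transcript. Output the value $m_i$ of that run. Give up and output 0 after $\lceil\log_2(n/\zeta)\rceil$ unsuccessful runs, or if the next probe would bring the total cost above $Q/\zeta$. Call the output $Y_i$.

Given the real record, each run is good with probability $q_i=\Pr[G\mid X_i]$. The records are independent, so the variables $q_i-q$ are projections of $\mathbf 1_G-q$ onto orthogonal subspaces. Hence
$$\sum_i\mathbb E(q_i-q)^2\le\operatorname{Var}(\mathbf 1_G)\le4\zeta.\tag{7}$$
Call the record *regular* if $q_i\ge1/2$. Since $q\ge3/4$, the expected number of irregular records is at most $64\zeta$. They contribute at most $64Q$ to the expected cost.

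On regular records, Wald's identity bounds the total expected cost by $2Q$, even if we never give up. By Markov's inequality, the expected number of regular items on which we do give up is at most $2\zeta+\zeta$.

Put $w_i=\mathbf 1\{q_i\ge1/2\}/q_i$, with $w_i=0$ on irregular records. If we never give up on regular records, the joint law of the item and its accepted transcript, restricted to those records, has density $w_i\mathbf 1_G$ relative to an ordinary run. Irregular records and giving up change each of the following sums by $O(\zeta)$, because the summands are bounded by 1. Using (5),
$$\sum_i\mathbb E\psi(Y_i-f_i)^2=\sum_i\mathbb E[w_i\mathbf 1_G\,\psi(x_i)^2]+O(\zeta)=O(\zeta),\tag{8}$$
$$R:=\sum_i\mathbb E[\psi(Y_i-f_i)h_i]=\sum_i\mathbb E[w_i\mathbf 1_G\,\psi(x_i)h_i]+O(\zeta).$$

We always have $|w_i-1/q|\le6|q_i-q|$. By Cauchy–Schwarz, (5) and (7), replacing $w_i$ by $1/q$ in the last sum changes it by $O(\zeta)$. Now (6) gives
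$$|R|=O\big(\zeta(1+\sqrt J)\big).$$

**Step 4: cancelling the bias.** If $J\le1$, then $Z_i=Y_i$ satisfies (4). Otherwise, perform one more planted run for each item, compute its value $S_i$, and output
$$Z_i=Y_i-\kappa S_i,\qquad\kappa=R/J.$$
This adds at most $Q$ to the cost. We have $\kappa^2J=O(\zeta^2)$, and in particular $|\kappa|\le1/2$. With (8), this gives $V=O(\zeta)$.

For $|u|\le1/2$ and every $x$,
$$|\psi(x-u)-\psi(x)+u|\le|u|\,\mathbf 1\{|x|>1/2\}\le2\psi(x)^2.$$
Since $\sum_i\mathbb E[S_ih_i]=J$, this inequality and (8) give
$$\sum_i\mathbb E[\psi(Z_i-f_i)h_i]=R-\kappa J+O(\zeta)=O(\zeta).$$
This proves (4). ∎

## B Large Populations and Graphs

### B.1 The Lower Bound

*Proof of Theorem 3(a).* Take a pair $\pi_0,\pi_1$ with gap at least $2(1+\eta)\epsilon$, and write $D=D(\pi_0,\pi_1)$. Shrink the pair by $t=1/(1+\eta/2)$ to obtain $\pi_0',\pi_1'$. Note that $1-t\ge\eta/3$.

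The new gap exceeds $2\epsilon$, so the algorithm distinguishes $\pi_0'$ from $\pi_1'$ with error at most $\delta$. The relative entropy of its transcript under $\pi_1'$ from its transcript under $\pi_0'$ is therefore at least
$$(1-2\delta)\log\frac{1-\delta}{\delta}=\Omega(\log(1/\delta)).$$

To bound this entropy from above, first stop the algorithm after a fixed number of steps. The log-likelihood ratio is a sum of one term for each item drawn.

Condition on the coins and on all records but the $j$th. Either item $j$ is never drawn, or the algorithm acts on it as a finite decision tree $\sigma$. In the latter case, the conditional expectation of the $j$th term is the relative entropy of $(1+tS)\bar P$ from $(1-tS)\bar P$. This is at most the $\chi^2$ divergence, which satisfies
$$\mathbb E_{\bar P}\frac{(2tS)^2}{1-tS}\le\frac{4I(\sigma)}{1-t}\le\frac{4\,\mathbb E_{\bar\pi}\,\mathrm{cost}(\sigma)}{(1-t)D}\le\frac{4\,\mathbb E_{\pi_1'}\,\mathrm{cost}(\sigma)}{(1-t)^2D}.$$
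The last step uses $\pi_1'\ge(1-t)\bar\pi$.

Sum over $j$ and let the number of steps tend to infinity. If the expected cost is at most $Q$, the relative entropy is at most $36Q/(\eta^2D)$. Taking the supremum over pairs proves the claim. ∎

### B.2 The Estimator

*Proof of Theorem 3(b).* Write $D=D(\epsilon)$. If $D=0$, a constant estimate suffices, so assume $D\ge1$. Put $u=c\eta^3/\log(4/\delta)$, for a small absolute constant $c$.

Let $\mathcal T$ be the set of one-item decision trees whose cost never exceeds $\lceil4D\rceil$ and whose leaves carry scores $Z\in[-u\epsilon,u\epsilon]$. There are finitely many tree shapes, so $\mathcal T$ is compact. Put
$$c_0=\frac{24D}{\eta u},\qquad v_0=\frac{6u\epsilon^2}{\eta},\qquad b_0=(2+\eta)\epsilon.$$
Let $\Sigma$ be the weakly compact set of measures on $\mathcal T$ of mass at most $c_0$. For $\xi\in\Sigma$, define
$$C(\xi,\pi)=\int\mathbb E_\pi\,\mathrm{cost}\;d\xi,\qquad V(\xi,\pi)=\int\mathbb E_\pi Z^2\,d\xi,\qquad B(\xi,\pi)=\int\mathbb E_\pi Z\,d\xi-F(\pi).$$

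We verify (2) for populations $\pi^c,\pi^v,\pi^+,\pi^-$. If $F(\pi^-)-F(\pi^+)\le b_0$, take $\xi=0$. Otherwise put $w=\eta/(2+\eta)$ and
$$\pi_0=(1-w)\pi^++\tfrac w2(\pi^c+\pi^v),\qquad\pi_1=(1-w)\pi^-+\tfrac w2(\pi^c+\pi^v).$$
The gap of this pair is $2\epsilon/t$ for some $t\in(0,1)$. Shrinking by $t$ shows that $D(\pi_0,\pi_1)\le t^2D$. Thus some tree satisfies $I\ge\mathbb E_{\bar\pi}\mathrm{cost}/(2t^2D)$.

Cut this tree off at cost $\lceil4D\rceil$. Since $|S|\le1$, the loss in $I$ is at most the probability of being cut off, which is at most $\mathbb E_{\bar\pi}\mathrm{cost}/(4D)$. The truncated tree therefore satisfies
$$I\ge\frac{\mathbb E_{\bar\pi}\,\mathrm{cost}}{4t^2D}.$$

Give its leaves the scores $Z=ut\epsilon S$, and let $\xi$ put mass $1/(ut^2I)$ on it. Because $\mathbb E_{P_1}S-\mathbb E_{P_0}S=2I$, the integrated scores under $\pi_1$ and $\pi_0$ differ by exactly $2\epsilon/t$. So $B(\xi,\pi_1)=B(\xi,\pi_0)$, and hence $B(\xi,\pi^+)=B(\xi,\pi^-)$. Also
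$$V(\xi,\bar\pi)=u\epsilon^2,\qquad C(\xi,\bar\pi)\le4D/u.$$
The measure $\bar\pi$ dominates both $(\eta/6)\pi^c$ and $(\eta/6)\pi^v$, so (2) follows. Every tree costs at least 1, so the mass of $\xi$ is at most $c_0$.

Apply Lemma 13 with slack factor $1+\eta/6$. We obtain one measure $\xi$ that has, throughout $\Pi$, cost at most $2c_0$, second moment at most $2v_0$, and centered bias at most $(1+3\eta/4)\epsilon$.

Run $m=\lceil c_0\rceil$ independent trials. Each chooses a tree according to $\xi/m$, and does nothing with the remaining probability. By Bernstein's inequality, the sum of the scores is within $\eta\epsilon/4$ of its mean except with probability $2e^{-\Omega(\eta^3/u)}\le\delta/2$. Each trial costs at most $5D$. By a Chernoff bound, the total cost is at most $4c_0$ except with probability $e^{-\Omega(c_0/D)}\le\delta/2$. ∎

### B.3 Graph Parameters

*Proof of Corollary 12.* Let $\Pi$ be the convex hull of the record distributions of Example 9, over all $G\in\mathcal G$. A linear estimator for $\Pi$ can be run on any $G\in\mathcal G$ by choosing independent random roots. We show that the lower bound of Theorem 3(a) also applies to graph algorithms.

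That proof uses only an algorithm that distinguishes two fixed populations $\pi_0',\pi_1'$. Each of these is a mixture over finitely many graphs. Let $N$ be a large common multiple of their sizes. Taking disjoint copies gives two $N$-vertex graphs in $\mathcal G$ whose record distributions and normalized parameter values converge to those of $\pi_0'$ and $\pi_1'$ as $N\to\infty$.

Label their vertices at random. A query at a label not yet seen concerns a uniformly random unseen vertex. Since $q$ and the component sizes are fixed, this vertex lies in an untouched component with probability $1-o(1)$. The run can thus be simulated in the population model, to within $o(1)$ in total variation, with at most $q$ draws and $q$ probes.

It follows that $D((1+\eta)\epsilon)=O(\eta^{-2}q/\log(1/\delta))$. Take $\eta=0.004$, so that $(1+\eta)^2\le1.01$. By (1),
$$D\Big(\frac{K\epsilon}{1+\eta}\Big)=O\Big(\frac{q}{K^2\log(1/\delta)}\Big).$$
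Now apply Theorem 3(b), stopping the estimator if it exceeds its cost bound. ∎

## C Approximate Counting

*Proof of Theorem 4.* We use two standard facts about majority votes. For $\rho\le1/3$, error $\rho$ can be reduced to $\rho4^{-j}$ at $O(j+1)$ times the cost. In particular, changing $\rho$ by a constant factor within $(0,1/3]$ changes $\overline R_\rho(g)$ by at most a constant factor.

**Lower bound.** Suppose that $Q$ queries suffice. Taking a median of repetitions reduces the failure probability to a small absolute constant $\delta$, at cost $O(Q)$. Put $b=\Delta/\delta$, so that $b=\Theta(\Delta)$ and $b\ge2$. Let $\psi_b$ denote clipping to $[-b,b]$.

Apply Proposition 16 with $\mathcal K$ the set of all priors, and undo the rescaling. Let $Z$ be the output of the procedure of a uniformly random index. By considering inputs of the form $(x,\dots,x)$, we see that on every $x$ in the domain of $g$ this procedure has expected cost $O(Q/n)$ and
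$$\mathbb E\,\psi_b(Z-g(x))^2\le b^2/n.$$
Moreover, $\mathbb E\,\psi_b(Z-g(x))$ varies by at most $b/n$ as $x$ varies.

If $b^2/n\le1/12$, rounding $Z$ computes $g$ with error at most $4b^2/n\le1/3$. Hence $Q=\Omega(n\overline R_{\Delta^2/(3n)}(g))$.

Otherwise, put $Y=\psi_b(Z)$. This differs from $g(x)+\psi_b(Z-g(x))$ by at most 1, and only if $|Z-g(x)|>b-1$. That event has probability at most $4/n$. So $Y$ has variance $O(b^2/n)$, and its mean on any 1-input exceeds its mean on any 0-input by at least $1-(b+4)/n$. This is at least $1/2$ when $c$ is small.

Averaging $O(b^2/n)$ runs therefore computes $g$ with error $1/3$, and
$$Q=\Omega\big((n/\Delta)^2\,\overline R_{1/3}(g)\big).$$
If $\Delta\le\sqrt n$ in this second case, then $\Delta=\Theta(\sqrt n)$ and the two claimed bounds agree.

**Upper bound.** Fix $\rho\le1/3$. Let $Y_j$ compute $g$ with error $\rho4^{-j}$, and let $M$ be an independent integer with $\Pr[M\ge j]=2^{-j}$. Following [20], put
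$$Z=Y_0+\sum_{j=1}^M2^j(Y_j-Y_{j-1}).$$
The $j$th term, including the indicator of $M\ge j$, has $L_2$ norm $O(\sqrt\rho\,2^{-j/2})$. The expectations telescope. So $\mathbb EZ=g(x)$ and $\operatorname{Var}Z=O(\rho)$, and the expected cost is $O(\overline R_\rho(g))$.

For $\Delta\le\sqrt n$, add these estimates over all items, with $\rho$ a small constant multiple of $\Delta^2/n$. For $\Delta\ge\sqrt n$, take $\rho=1/3$, average over $O((n/\Delta)^2)$ random items, and multiply by $n$. Chebyshev's inequality bounds the error, and Markov's inequality converts expected cost to worst-case cost. ∎

## D Distance to Uniformity for Coins

We prove Theorem 5. Write $B_t$ for the sum of the first $t$ flips of a coin. A coin that is never flipped need not be drawn, so charging for draws changes the cost by at most a factor 2.

### D.1 An Optimal Linear Estimator

Put $L=\lceil\log_2(C/\epsilon)\rceil$ for a large constant $C$, and $\lambda=\ln L$. We write $|\theta|=\theta\operatorname{sign}(\theta)$ and telescope over tests of the sign.

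**Construction 18 (Sign test at scale $a$).** Flip the coin until one of the following happens.

- If $|B_t|\ge at+\lambda/a$, output the sign of $B_t$.
- Otherwise, if $|B_t|\le at-1/a$ or $t\ge32\lambda/a^2$, output 0.

**Lemma 19.** *Let $0<a\le1/2$. The test always uses $O(\lambda/a^2)$ flips.*

*(i) If $|\theta|\le a/2$, it outputs 0 except with probability $2/L$, and uses $O(1/a^2)$ flips in expectation.*

*(ii) If $|\theta|\ge2a$, it outputs $\operatorname{sign}(\theta)$ except with probability $2e^{-|\theta|/a}$, and uses $O(\lambda/(a|\theta|))$ flips in expectation.*

*Proof.* Hoeffding's lemma and the maximal inequality for supermartingales give, for either sign and all $v,x>0$,
$$\Pr[\exists t:\ \pm(B_t-\theta t)\ge vt+x]\le e^{-2vx}.$$

In case (i), a nonzero output requires $|B_t-\theta t|\ge at/2+\lambda/a$ for some $t$. This has probability at most $2e^{-\lambda}=2/L$. Continuing past a time $t\ge4/a^2$ requires $|B_t-\theta t|>at/4$, which has probability at most $2e^{-a^2t/32}$.

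In case (ii), assume $\theta>0$. The probability that $B_t\le at-1/a$ for some $t$ is at most $e^{-\theta/a}$. Outside this event, the output is $+1$ unless time runs out. For $t\ge4\lambda/(a\theta)$,
$$\Pr[B_t<at+\lambda/a]\le\Pr[B_t<3\theta t/4]\le e^{-\theta^2t/32}.$$
This bounds the expected time. It also bounds the probability of running out of time by $e^{-\lambda\theta^2/a^2}\le e^{-\theta/a}$. ∎

Let $a_j=2^{-j}$. For $1\le j\le L$, let $Y_j$ be the output of the test at scale $a_j$, and put $Y_0=0$. The score of a coin at *level* $j$ is
$$Z_j=\hat\theta_j\,(Y_j-Y_{j-1}),$$
where $\hat\theta_j$ is the mean of $4^j$ flips and the three ingredients use separate flips.

For a fixed coin, $\sum_j\mathbb EZ_j=\theta\,\mathbb EY_L$. By Lemma 19, this is within $O(a_L)$ of $|\theta|$, and so within $\epsilon/2$ when $C$ is large. We claim that, uniformly in $\theta$,
$$\sum_ja_j^{-2}\,\mathbb EZ_j^2\le\sum_j\Big(1+\frac{\theta^2}{a_j^2}\Big)\mathbb E(Y_j-Y_{j-1})^2=O(1).\tag{9}$$
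Each level with $|\theta|\le a_j/2$ contributes $O(1/L)$. A level with $|\theta|\ge4a_j$ contributes $O\big((\theta/a_j)^2e^{-|\theta|/(2a_j)}\big)$, and these terms have bounded sum. There are at most three other levels, and each contributes $O(1)$.

The same three cases give
$$\sum_ja_j^2\,\mathbb E\,\mathrm{cost}(Z_j)=O(L+\lambda)=O(L).\tag{10}$$

Let $M=C'4^L$ for a large integer constant $C'$. Average the level-$j$ scores of $Ma_j^2$ fresh coins, and add these averages over $j$. By (9) the variance is $O(1/M)$. By (10) the expected cost is $O(ML)=O(\epsilon^{-2}\log(1/\epsilon))$. This gives accuracy $\epsilon$ with probability $0.9$, and a median of $O(\log(1/\delta))$ repetitions gives the upper bound.

### D.2 A Matching Lower Bound

By Theorem 3(a), it suffices to show that $D(\epsilon)=\Omega(\epsilon^{-2}\log(1/\epsilon))$.

Now put $L=\lfloor\log_2(1/(2\epsilon))\rfloor$. Let $U_0$ be the population of fair coins. For $1\le j\le L$, let $U_j$ be uniform on the means $\pm a_j$. Define $\pi_1=\bar\pi+\nu$ and $\pi_0=\bar\pi-\nu$, where
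$$\bar\pi=\frac1{2L}\sum_{j=1}^L(U_j+U_0),\qquad\nu=\frac\epsilon L\sum_{j=1}^L\frac{U_j-U_0}{a_j}.$$
These are probability measures because $\epsilon/a_j\le1/2$. Their values of $\mathbb E|\theta|$ differ by $2\epsilon$.

Fix a one-coin decision tree. Let $\Lambda_j$ be the likelihood ratio of its history under $U_j$ against $U_0$, and put $\chi(x)=(x-1)^2/(x+1)$. By Cauchy–Schwarz,
$$I=\frac{2\epsilon^2}{L}\,\mathbb E_{U_0}\frac{\big(\sum_j(\Lambda_j-1)/a_j\big)^2}{\sum_j(\Lambda_j+1)}\le\frac{2\epsilon^2}{L}\,\mathbb E_{U_0}\sum_j\frac{\chi(\Lambda_j)}{a_j^2}.\tag{11}$$
The last sum starts at 0. We show that each flip increases it by $O(1)$ in conditional expectation.

Put $\beta_j=\operatorname{artanh}a_j$. After $t$ flips with sum $B$,
$$\Lambda_j=\cosh(\beta_jB)/\cosh^t\beta_j.$$
Under $U_0$, the next flip multiplies this by $1\pm a_j\tanh(\beta_jB)$, with equal probabilities. Since $\chi''(x)=8/(1+x)^3$ and $a_j\le1/2$, Taylor's theorem bounds the expected increase by
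$$32\sum_j\tanh^2(\beta_jB)\,e^{-|\log\Lambda_j|}.\tag{12}$$

We have $\beta_j\ge2\beta_{j+1}$, so the terms with $\beta_j|B|\le1$ have bounded sum. For the other terms,
$$\log\Lambda_j=\beta_j|B|\,(1-r_j)+O(1),\qquad r_j=\frac{t\log\cosh\beta_j}{\beta_j|B|}.$$
In our range, $\log\cosh\beta_j$ lies between $0.47\beta_j^2$ and $0.5\beta_j^2$. Hence $r_j\ge1.8\,r_{j+1}$, and at most three indices have $r_j\in[1/2,2]$. Each remaining index contributes $O(e^{-\beta_j|B|/2})$, and these terms also have bounded sum. Thus (12) is $O(1)$.

Since $\bar\pi\ge U_0/2$, inequality (11) now gives
$$I=O(\epsilon^2/L)\cdot\mathbb E_{\bar\pi}\,\mathrm{cost}$$
for every tree. Therefore $D(\epsilon)=\Omega(L/\epsilon^2)$, which completes the proof of Theorem 5. ∎
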